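\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}

\begin{document}
\title{Which radial densities arise from rational functions of Gaussian matrices?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The radial matrix of $2m$ Gaussian hermitian matrices has, at large $N$, the Marchenko--Pastur law with parameter $m$. We determine the real $m>0$ for which this is the large $N$ law of a hermitian noncommutative rational function of such matrices, all of whose inverses remain bounded. They are exactly the rational numbers $m\ge1$, and three matrices suffice. In particular, for every odd $d\ge3$ the density with $m=d/2$ is obtained from $d$ matrices.
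\end{abstract}

\section{Introduction}

The Marchenko--Pastur law $\pi_m$ \cite{MP} has the density
\begin{equation}\label{MP}
\Phi(\rho)=\frac{\sqrt{(\rho_+-\rho)(\rho-\rho_-)}}{2\pi\rho},\qquad \rho_\pm=(1\pm\sqrt m)^2,
\end{equation}
and, if $m<1$, an atom of mass $1-m$ at the origin. Masuku and Rodrigues \cite{MR} obtained (\ref{MP}) as the density of the radial matrix $\sum_{A=1}^m Z_A^\dagger Z_A$, where the complex matrices $Z_A$ are formed by pairing $d=2m$ Gaussian hermitian matrices. They closed by asking whether their results extend to odd $d$.

We study this question for the large $N$ density. Formula (\ref{MP}) makes sense at $m=3/2$, and the problem is to find a matrix that has it. Rectangular matrices give any $m$, but cutting the given matrices into rectangles destroys covariance under $U(N)$ conjugation. A suitable transcendental function of one matrix also gives any $m$, for a trivial reason. We allow only the operations of matrix algebra: sums, products and inverses, in a formula independent of $N$.

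What is known about such formulas points to integer $m$. A quadratic form $\sum c_{ab}X_aX_b$ has free cumulants $\Tr c^k$, so it has law $\pi_m$ only if $c$ is a projection of rank $m$. Ejsmont, Hasebe and H\c e\'cka-J\c edraszczyk \cite{EHH} recently found self-normalized squares of quadratic forms with law $\pi_1$. Shlyakhtenko and Skoufranis \cite{SS} proved that atoms have integer mass, and that Cauchy transforms are algebraic; see also \cite{An}. For $m>1$ the atom of $\pi_m$ survives as a pole of residue $1-m$ on the second sheet, and one might expect this residue to be an integer too. It need not be.

At large $N$, independent GUE matrices become free standard semicircular elements $s_1,s_2,\dots$, with a trace $\tau$. Call an operator \emph{rational} if it is obtained from scalars and finitely many $s_i$ by sums, products and inverses of boundedly invertible operators.

\begin{theorem}
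Let $m>0$. A self-adjoint rational operator with law $\pi_m$ exists if and only if $m$ is rational and $m\ge1$. It can then be chosen to involve only $s_1,s_2,s_3$.
\end{theorem}

By Yin's theorem \cite{Yin}, the same formula is almost surely defined on three normalized GUE matrices for all large $N$, and its traces and norms converge to their free values. After symmetrizing the formula we thus have, for each odd $d\ge3$, a $U(N)$ covariant hermitian matrix whose limiting density is exactly (\ref{MP}) with $m=d/2$. For $d=1$ there is none. The theorem concerns the limiting density only, and gives neither a Jacobian nor a closed sector at finite $N$.

The necessary condition is a short adaptation of known ideas \cite{SS,Ko,MS}. The new part is the construction. To our knowledge no example with a non-integer $m$ was known. We first solve the problem with one transcendental function, which has critical points where the second sheet has its poles. We replace this function by a polynomial, and then cancel the resulting error exactly by finitely many weakly coupled matrices.

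The paper is organized as follows. Section 2 reduces the number of matrices to three and proves the necessary condition. Section 3 gives the transcendental solution, and Section 4 continues its polynomial approximations to the second sheet. The correcting blocks are built in Section 5, and the observables to which they couple in Section 6. In Section 7 the Schwinger--Dyson equations of the corrected model are solved. Section 8 contains a summary.

\section{Gaussian ensemble and rational functions}

We use standard free probability \cite{NS,MiS}. In particular, if $\mathbf X$ is an operator valued semicircular element, with conditional expectation $E$, then $\mathbf G=E(\mathbf b-\mathbf X)^{-1}$ obeys the Schwinger--Dyson equation
\begin{equation}\label{SD}
\mathbf G^{-1}=\mathbf b-\eta(\mathbf G),\qquad \eta(\mathbf G)=E(\mathbf X\mathbf G\mathbf X),
\end{equation}
when $\operatorname{Im}\mathbf b>0$, and also when $\|\mathbf b^{-1}\|\|\mathbf X\|$ is small.

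\subsection*{Three matrices suffice}

The unitaries $w_j=(s_j-i/\sqrt2)(s_j+i/\sqrt2)^{-1}$ have trace zero, by the Cauchy transform of the semicircle. Hence $w=w_1w_2$ is a Haar unitary free from $s_3$, and the $w^ks_3w^{-k}$, $k\ge0$, are free semicirculars. We may therefore use any finite number of free semicircular, circular and Haar unitary elements.

\subsection*{The necessary condition}

Let $P$ be rational and self-adjoint, with law $\pi_m$. By linearization \cite{HMS}, $P=u^*L^{-1}u$, where $u$ is a constant vector and $L$ is an invertible hermitian matrix with entries affine in the $s_i$. Write
$$
\begin{pmatrix}z&u^*\\u&L\end{pmatrix}=\mathbf b(z)-\mathbf X ,
$$
with $\mathbf b(z)$ a scalar matrix and $\mathbf X$ linear in the $s_i$. The Schur complement is $z-P$. The kernel of a matrix of polynomials in the $s_i$ has integer von Neumann dimension \cite{SS}. Taking $z=0$ excludes $m<1$.

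For large real $z$, equation (\ref{SD}) holds by continuation for all $\mathbf b$ near $\mathbf b(z)$. So the rational map $\mathbf G\mapsto\mathbf G^{-1}+\eta(\mathbf G)$ has invertible Jacobian at $\mathbf G(z)$, and $\mathbf G(z)$ is algebraic. Its corner $G_P=\tau((z-P)^{-1})$ satisfies
$$
G_P\,dz=\Tr(\mathbf G\,d\mathbf b)=-d\log\det\mathbf G+\tfrac12\,d\Tr\big(\mathbf G\eta(\mathbf G)\big).
$$
This form has integer residues on the compact Riemann surface of $\mathbf G$. The law $\pi_m$ is characterized by
\begin{equation}\label{curve}
z=\frac1{G_P}+\frac m{1-G_P}.
\end{equation}
At a point of ramification index $k$ over $G_P=1$ the residue is $km$. Hence $m$ is rational.

For $m=1$ the operator $s_1^2$ has the required law. In the rest of the paper $m>1$ is rational.

\section{A transcendental solution}

Fix an integer $n>m+1$, and an even integer $q>0$ such that
$$
n_0=1+q(m-1),\qquad n_1=1+q(n-m-1)
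$$
are integers.

We describe a law $\mu$ on $(0,1)$ by $x(\omega)=\int y(\omega-y)^{-1}d\mu(y)$. The Wachter law with parameters $a,b>1$ is given by
\begin{equation}\label{wachter}
\omega=\frac{(1+x)(a+x)}{x(a+b+x)}.
\end{equation}
This map has degree two, with critical points $x_-\in(-a,-1)$ and $x_+>0$. It sends the disc with diameter $[x_-,x_+]$ conformally onto the complement of an interval in $(0,1)$. It sends $[-a,x_-]$ and $[x_+,\infty]$ onto the two remaining parts of $[0,1]$. If $x_1,x_2$ are the preimages of $y$, the density is
\begin{equation}\label{dens}
\frac{\sqrt{-\Delta(y)}}{2\pi y(1-y)},\qquad \Delta=(1-y)^2(x_1-x_2)^2 .
\end{equation}
The zeros of $\Delta$ are the two edges and are simple. Moreover $\Delta(0)=(a-1)^2$ and $\Delta(1)=(b-1)^2$.

Let $Z$ be an $(n_0+n_1)\times n_0$ matrix of free circular elements, and put
$$
B=\big(Z(Z^*Z)^{-1}Z^*\big)_{11}.
$$
The matrix $Z^*Z$ is positive and invertible, so successive Schur complements show that $B$ is rational. The projection in brackets is free from the scalar matrices. The $S$-transform then shows that $B$ has the Wachter law $\nu$ with parameters $n_0,n_1$. Being diagonal entries of projections, $B$ and $1-B$ are sums of hermitian squares of rational operators.

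Next, for small $\kappa>0$, define $t_*(x)$ near $x/(n+x)$, and then $\omega$, by
\begin{equation}\label{tstar}
\frac x{t_*}=\frac n{1-t_*}+\kappa t_*,\qquad \omega=\frac{(1+x)(m+x)\,t_*}{x^2}.
\end{equation}

\begin{lemma}\label{Lmu}
For small $\kappa>0$, equation (\ref{tstar}) describes a probability law $\mu$ on $(0,1)$ of the form (\ref{dens}). Its function $\Delta_\mu$ is holomorphic near $[0,1]$, has there only two simple zeros, and satisfies $\Delta_\mu(0)=(m-1)^2$, $\Delta_\mu(1)=(n-m-1)^2$.
\end{lemma}

\begin{proof}
At $\kappa=0$ we have (\ref{wachter}) with $a=m$, $b=n-m$. The closed disc and the two segments avoid $x=-n$, so near them $t_*$ and $\omega$ depend analytically on $\kappa$. The two real critical points persist, as do the two preimages of each point near $[0,1]$. The preimages of the interval between the critical values form a Jordan curve, which encloses one pole of $\omega$, at $x=0$.

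By the argument principle there is an inverse $x(\omega)$, holomorphic off that interval. It is real and injective, and $x\sim m/(n\omega)$ at infinity, so it exchanges the two half planes. It is thus the Cauchy transform of a positive measure $y\,d\mu(y)$, and $x(0)=-1$ says that $\mu$ has mass one. Stieltjes inversion gives (\ref{dens}). The preimages of $0$ are $-1$ and $-m$. At $x=\infty$ we have $1-t_*=n/x+O(x^{-2})$, so
\begin{equation}\label{wall}
(1-\omega)x=n-m-1+O(1/x).
\end{equation}
This gives the two values of $\Delta_\mu$.
\end{proof}

This perturbation argument follows \cite{BV}. From now on $\kappa$ is fixed.

\begin{lemma}\label{Ltrans}
The increasing map $f_*$ that carries $\nu$ to $\mu$ extends holomorphically to a neighbourhood of $[0,1]$, with $f_*'>0$ on $(0,1)$. The functions $f_*$ and $1-f_*$ have zeros of order exactly $q$ at $0$ and $1$ respectively.
\end{lemma}

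\begin{proof}
Analyticity inside the support is clear. At an edge, the $2/3$ power of the mass measured from that edge is a local coordinate for each of the two laws, so $f_*$ extends across it. To the left of the lower edges $v_-$ of $\nu$ and $y_-$ of $\mu$, the extension is given by
$$
\int_{f_*(v)}^{y_-}\frac{\sqrt{\Delta_\mu(y)}}{y(1-y)}\,dy=\int_v^{v_-}\frac{\sqrt{\Delta_\nu(y)}}{y(1-y)}\,dy .
$$
The integrands are positive, with simple poles at $0$ of residues $m-1$ and $q(m-1)$. Dividing by $-(m-1)$ and exponentiating gives $f_*E_1(f_*)=v^qE_2(v)$, with $E_1,E_2$ holomorphic and positive at $0$. At $1$ the argument is the same, with residues in the ratio $(n_1-1)/(n-m-1)=q$.
\end{proof}

Since $q$ is even, $g_*=\sqrt{f_*}$ is holomorphic near $[0,1]$. In terms of $S$-transforms, (\ref{tstar}) says that
\begin{equation}\label{model}
g_*(B)\Big(\sqrt\kappa\,s+\sum_{i=1}^n c_i^*c_i\Big)g_*(B)
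\end{equation}
has law $\pi_m$, where $s$ is semicircular, the $c_i$ are circular, and all are free from each other and from $B$. The term $\sqrt\kappa\,s$ will leave room for the correction.

\section{Continuation to the second sheet}

All neighbourhoods below are Jordan domains symmetric under conjugation, and a function is \emph{real} if it commutes with conjugation. Let $U$ be a thin neighbourhood of $[0,1]$. Let $g$ be $g_*$, or a real polynomial close to $g_*$ on $U$ such that $g-g_*$ vanishes to order $4q$ at $0$ and $1$. By Runge's theorem such polynomials approximate $g_*$ arbitrarily well. Put $f=g^2$ and, for $\psi$ holomorphic on $U$,
\begin{equation}\label{defs}
\begin{gathered}
\cC\psi(\omega)=\int\frac{\psi(v)f(v)}{\omega-f(v)}\,d\nu(v),\qquad x=\cC1,\qquad \phi(\psi)=\frac{\cC\psi}x,\\
t=\frac{x^2\omega}{(1+x)(m+x)},\qquad h=\frac xt-\frac n{1-t}-\kappa t .
\end{gathered}
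\end{equation}
The function $h$ measures the error. It vanishes for $g=g_*$.

Let $I$ be the support of $\nu$. For $U$ thin and $g$ close to $g_*$, the derivative $f'$ vanishes only at $0$ and $1$, and $f(U\setminus I)$ misses $f(I)$. Cut the $\omega$-sphere along $f(I)$, and attach a second sheet $U\setminus I$ crosswise along the cut, by $\omega=f(v)$. Call this surface $\cS(U)$. For a function $e$ on it, let $e_1(v)$ be its value at $\omega=f(v)$ on the first sheet, and $e_2(v)$ its value on the second. By Plemelj's formula, $\cC\psi$ continues to $\cS(U)$, with
\begin{equation}\label{jump}
(\cC\psi)_2-(\cC\psi)_1=\psi\cJ,\qquad \cJ=\frac{f\sqrt{\Delta_\nu}}{f'\,v(1-v)} ,
\end{equation}
for the appropriate branch of the root.

Take first $g=g_*$. By Lemma \ref{Ltrans}, $m+x$ has on the second sheet a zero of order $q$ at $v=0$ and a pole of order $q$ at $v=1$. Therefore
$$
\zeta=(m+x)^{1/q}
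$$
is single valued. We choose it equal to $\zeta_0=m^{1/q}$ at $\omega=\infty$. By Section 3, it is an injective immersion on the closed first sheet together with the part of the second sheet over $[0,1]$. The image $\mathcal D$ is a closed disc in the $\zeta$-sphere with two real segments attached, ending at $0$ and $\infty$.

Shrink $U$ so that $\zeta$ is injective on $\cS(U)$. Fix neighbourhoods $\Omega_i$ of $\mathcal D$ and $U',U''$ of $[0,1]$ with
\begin{equation}\label{nest}
\zeta(\cS(U''))\Subset\Omega_0\Subset\Omega_1\Subset\Omega_2\Subset\zeta(\cS(U'))\Subset\Omega_3\Subset\zeta(\cS(U)).
\end{equation}
We take $\Omega_3$ so thin that, near its closure, $t_*$ is holomorphic and $x$ takes the values $0$ and $-1$ once each. Write $|e|_i=\sup_{\Omega_i}|e|$. Constants $C$ may depend on $m,n,q,\kappa$ and these domains, but never on $g$.

\begin{lemma}\label{Lcont}
For $g$ close enough to $g_*$ the following hold, with $\zeta=(m+x)^{1/q}$ as the variable.

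(i) The functions $t$, $h$ and $\phi(\psi)$ are holomorphic near $\overline\Omega_3$. There $t\to t_*$ and $h\to0$ uniformly as $g\to g_*$, and the only zero of $t$ is a simple one at $\zeta_0$.

(ii) There is a linear map $e\mapsto\hat e$, from bounded real holomorphic functions on $\Omega_0$ to real continuous functions on $[0,1]$, with $\hat1=1$ and $\sup|\hat e|\le C|e|_0$. If $e$ is holomorphic on $\Omega_3$, there are real polynomials $\psi_l$ with $\psi_l\to\hat e$ on $[0,1]$ and $\phi(\psi_l)\to e$ on $\Omega_2$, both uniformly.
\end{lemma}

\begin{proof}
(i) The matching at the endpoints makes $\cJ/\cJ_*-1$ vanish there to order at least $3q$. Also $x_1=-1+O(v^q)$ at $v=0$. By (\ref{jump}), the zero and the pole of $m+x$ keep their order $q$, and (\ref{wall}) remains true. So $\zeta$ is again single valued.

As charts use $\omega$ on the first sheet away from the cut, and elsewhere the double cover of $U$ branched at the ends of $I$. In these charts $\cC\psi$ depends continuously on $(g,\psi)$. Away from the cut this follows from (\ref{defs}) and (\ref{jump}), and near the cut from the maximum principle. Thus $\zeta$ and the transition maps converge as $g\to g_*$. The local inverses of $\zeta$ converge too, and agree on overlaps. We may therefore use $\zeta$ as the coordinate near $\overline\Omega_3$, and (\ref{nest}) persists.

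The function $\phi(\psi)$ is regular, because $\cC\psi$ vanishes at $\zeta_0$ and has a pole of order at most $q$ at $\zeta=\infty$. The function $t$ is regular, because $\omega$ has only a simple pole at $x=0$, vanishes at $x=-1$, and vanishes to order $q$ at $\zeta=0$. Hence $t\to t_*$. By (\ref{wall}), $1-t=n/x+O(x^{-2})$ at $\zeta=\infty$. By Hurwitz's theorem, $t$ vanishes only at $\zeta_0$ and $1-t$ only at $\infty$. At $\infty$ both $x/t$ and $n/(1-t)$ equal $x+O(1)$. So $h$ is regular, and tends to zero by the maximum principle.

(ii) Put
$$
\hat e=\frac{x_2e_2-x_1e_1}{x_2-x_1}=e_1+\frac{x_2}{\cJ}(e_2-e_1).
$$
This is symmetric in the two sheets. The only zeros of $\cJ$ are simple ones on the double cover, at the branch points, where $e_2=e_1$. The quotient $x_2/\cJ$ is regular at $v=1$. So $\hat e$ is holomorphic on $U''$, and the maximum principle gives the bound.

If $e$ is holomorphic on $\Omega_3$, then $\hat e$ is holomorphic on $U'$. By (\ref{jump}), $\cC\hat e-xe$ has no jump across the cut. It vanishes at $\omega=\infty$, so it is zero. Approximate $\hat e$ by real polynomials, locally uniformly on $U'$.
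\end{proof}

We fix $C_0$ to be one more than the constant in (ii). By (i) and the maximum principle, $|e/t|_i\le C|e|_i$ whenever $e(\zeta_0)=0$.

\begin{lemma}\label{Lalg}
Let $g$ be a polynomial. Then $t$, $h$ and
$$
V=\exp\int_{\zeta_0}^\zeta(h+\kappa t)\,dt
$$
are algebraic functions of $\zeta$. The functions $\phi(\psi)$, for all polynomials $\psi$, lie in one algebraic function field and have their poles in one finite set.
\end{lemma}

\begin{proof}
Partial fractions in $v$ show that each $\cC\psi$ is algebraic in $\omega$. The relation $\cC(f\psi)=\omega\,\cC\psi-\int\psi f\,d\nu$ reduces all $\psi$ to those of degree less than $\deg f$. It remains to treat $V$. From (\ref{defs}),
$$
d\log V=x\,d\log\omega+d\log\big[(1+x)(m+x)^m(1-t)^n\big].
$$
The bracket is algebraic because $m$ is rational. The first term equals $d\sum_i\int\log(1-v/v_i)\,d\nu(v)$, where the $v_i$ are the roots of $f(v)=\omega$. Each summand is the logarithm of an algebraic function, since on the curve (\ref{wachter}) of $\nu$
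$$
x\,d\log\omega=d\log\frac{(n_0+n_1+x)^{n_0+n_1}}{(1+x)(n_0+x)^{n_0}}.\qedhere
$$
\end{proof}

\section{Correcting blocks}

The covariance of a Gaussian coupling is a symmetric tensor. The obstruction to cancelling $h$ by such a coupling will therefore be an antisymmetric tensor. In this section we show how to remove such tensors at small cost.

Let $\cY$ be a smooth irreducible affine curve, defined over $\R$, whose complex points contain a neighbourhood of $\overline\Omega_1$, compatibly with conjugation. Let $\cO$ be its ring of real regular functions. Constants $C$ do not depend on $\cY$, while constants $C'$ may. A closed Jordan domain in $\cY$ has connected complement. By Runge's theorem on Riemann surfaces it is polynomially convex, and real functions holomorphic near it are uniform limits of elements of $\cO$. For this and for Cartan's Theorem B see \cite{GR}.

\begin{lemma}\label{Loka}
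Let $\zeta_0\in\Omega\Subset\Omega'\Subset\cY$ be Jordan domains and let $\delta>0$. There are generators $\xi_1,\dots,\xi_k$ of $\cO$, vanishing at $\zeta_0$, with $\sum_j\sup_\Omega|\xi_j|<\delta$, such that each $e\in\cO$ is a real polynomial $\sum p_\alpha\xi^\alpha$ with $\sum|p_\alpha|\le C'\sup_{\Omega'}|e|$.
\end{lemma}

\begin{proof}
Start with generators that vanish at $\zeta_0$ and have modulus less than $1$ on $\overline\Omega$. The points outside $\Omega'$ where they all have modulus at most $2$ form a compact set. By polynomial convexity we can add finitely many functions with the same two properties, so that at each point outside $\Omega'$ some function in the list has modulus greater than $2$. Take as the $\xi_j$ high powers of all these functions, together with small multiples of the original generators.

The $\xi_j$ embed $\cY$ as a closed submanifold of $\mathbb C^k$, which meets the polydisc of radius $2$ only within $\Omega'$. By Theorem B and the open mapping theorem, $e$ extends to a holomorphic function $\tilde e$ on this polydisc, whose Taylor coefficients have $\ell^1$ norm at most $C'\sup_{\Omega'}|e|$. Let the polynomial $p_0$ represent $e$, and let the polynomials $F_l$ generate the ideal of $\cY$. By Theorem B again, $p_0-\tilde e=\sum F_lG_l$ with $G_l$ holomorphic. Subtract from $p_0$ this sum with each $G_l$ replaced by a long Taylor polynomial, and take real parts of the coefficients.
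\end{proof}

In the real exterior square $\bigwedge^2(\cO/\R)$ define the symmetric trilinear bracket
$$
[a,b,c]=a\wedge bc+b\wedge ca+c\wedge ab .
$$
It vanishes if one argument is constant. It is a standard fact of cyclic homology that $\sum a_i\wedge b_i$ is a sum of brackets exactly when $\sum a_i\,db_i\in d\cO$ \cite{Lo}. We need a bound which is uniform in $\cY$. Let $\cN(\beta)$ be the infimum of $\sum(|a|_0|b|_0|c|_0)^{2/3}$ over all ways of writing $\beta$ as a finite sum of brackets $[a,b,c]$. It is subadditive.

\begin{lemma}\label{Lbr}
If $\beta=\sum a_i\wedge b_i$ and $\sum a_i\,db_i\in d\cO$, then
$$
\cN(\beta)\le C\sum_i\big(|a_i|_1|b_i|_1\big)^{2/3}.
$$
\end{lemma}

\begin{proof}
Suppose $|\xi_j|_0\le\varrho<1$ for all $j$. Repeated use of $a\wedge bc=ab\wedge c+ac\wedge b+[a,b,c]$ gives, for a real polynomial $p$,
\begin{equation}\label{leib}
\cN\Big(a\wedge p(\xi)-\sum_ja\,\partial_jp(\xi)\wedge\xi_j\Big)\le|a|_0^{2/3}\sum_\alpha|\alpha|\big(|p_\alpha|\varrho^{|\alpha|}\big)^{2/3}.
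\end{equation}
Fix $\Omega_0\Subset\Omega'\Subset\Omega''\Subset\Omega_1$. We first prove the non-uniform bound
\begin{equation}\label{nonu}
\cN(\beta)\le C'\sum_i\big(\sup_{\Omega''}|a_i|\,\sup_{\Omega''}|b_i|\big)^{2/3}.
\end{equation}
Write $\sum a_i\,db_i=dA$ with $A(\zeta_0)=0$. By Cauchy's estimate, $\sup_{\Omega'}|A|\le C\Gamma$, where $\Gamma=\sum_i\sup_{\Omega''}|a_i|\sup_{\Omega''}|b_i|$. Apply Lemma \ref{Loka} to $\Omega_0\Subset\Omega'$, with $\delta=1/2$, to represent $A$ and the $b_i$. Since $1\wedge A=0$, (\ref{leib}) reduces $\beta=\beta-1\wedge A$, at the permitted cost, to $\sum v_j\wedge\xi_j$, where
$$
\sum_j v_j\,d\xi_j=0,\qquad |v_j|_0\le C'\Gamma .
$$
The module of vectors $v$ with $\sum v_j\,d\xi_j=0$ is generated by the gradients of the $F_l$. It is a direct summand of $\cO^k$, because the module of differentials of a smooth curve is projective. Hence $v=\sum c_l\nabla F_l(\xi)$, where the $c_l$ are fixed $\cO$-linear functions of $v$, and so $|c_l|_0\le C'\Gamma$. Applying (\ref{leib}) to $c_l\wedge F_l(\xi)=0$ proves (\ref{nonu}).

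Now approximate, by an element $\chi\in\cO$, a real conformal map of $\Omega_1$ onto a disc of radius slightly greater than $1$. We can arrange that $\chi$ maps a subdomain of $\Omega_1$ containing $\overline{\Omega''}$ conformally onto the unit disc, with $|\chi|\le\varrho<1$ on $\Omega''$ and $\varrho$ independent of $\cY$. The Taylor coefficients of $a_i,b_i$ in $\chi$ are bounded by $|a_i|_1,|b_i|_1$. Let $\tilde a_i,\tilde b_i$ be Taylor polynomials, and let $A_i=\int\tilde a_i\,d\tilde b_i$. The $l$-th coefficient of $A_i$ is at most $l|a_i|_1|b_i|_1$.

By (\ref{leib}) in the one variable $\chi$, both $\tilde a_i\wedge\tilde b_i$ and $1\wedge A_i=0$ reduce to $A_i'(\chi)\wedge\chi$. Hence $\cN(\tilde a_i\wedge\tilde b_i)\le C(|a_i|_1|b_i|_1)^{2/3}$, whatever the degree of truncation. The remainder
$$
\sum_i(a_i-\tilde a_i)\wedge b_i+\tilde a_i\wedge(b_i-\tilde b_i)
$$
again has an exact one-form. By (\ref{nonu}), its value of $\cN$ tends to zero as the degree grows.
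\end{proof}

Assume now that $t\in\cO$ and that $\zeta_0$ is its only zero on $\cY$. A \emph{block} is a symmetric matrix $M$ over $\cO$ which is invertible over $\cO$. Write
$$
M=J-tH,\qquad M^{-1}=J^{-1}+tH',\qquad W(M)=\sum_{ij}M_{ij}\wedge(M^{-1})_{ij},
$$
with $J=M(\zeta_0)$. Note that $W(-M^{-1})=-W(M)$. The \emph{weight} of $M$ is $\sum_{ij}|H_{ij}|_0|H'_{ij}|_0$. We call $M$ \emph{positive} if, for some $\gamma>0$ and some constant real symmetric matrix $H_0\ge\gamma$,
\begin{equation}\label{pos}
|(H-H_0)_{ij}|_0<\frac{\gamma}{C_0\dim M}\quad\text{for all }i,j.
\end{equation}
No sign is required of $J$.

\begin{lemma}\label{Lblock}
If $\varrho=(|a|_0|b|_0|c|_0)^{1/3}\le1/C$, then $[a,b,c]=\sum W(M)$ for finitely many positive blocks of total weight at most $C\varrho^2$.
\end{lemma}

\begin{proof}
We first work over $\R[u]$. Let $J=\diag(1,1,-1)$ and $\Xi=\diag(-1,-1,2)$. Since $\Xi$ is traceless, $\Xi/2$ is a sum of real nilpotent matrices $N_i$. Put $T=\prod(1+uN_i)$ and $M_0=T^{\mathsf T}JT$. This matrix has a polynomial inverse, and its derivative at $0$ is $J\Xi<0$. Expanding,
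$$
W(M_0(\lambda u))=\sum_{l=3}^{l_0}\lambda^lW_l,\qquad W_3=\Tr\Xi^3\;u\wedge u^2=2[u,u,u].
$$
By the inverse function theorem and the Vandermonde determinant, there are $\lambda_i$ near $i$, for $1\le i\le l_0-2$, such that $\sum_i(\lambda_i^l-i^l)$ is positive for $l=3$ and zero for $3<l\le l_0$. Take the direct sum of all $M_0(\lambda_iu)$ and $-M_0(iu)^{-1}$, and rescale $u$ by a positive factor. This gives a fixed polynomial matrix $M_+$ such that, with $M_-=-M_+^{-1}$,
$$
W(M_\pm(u))=\pm\tfrac16[u,u,u],\qquad \frac{dM_\pm}{du}(0)<0 .
$$

We may assume $\varrho>0$. Rescaling and subtracting constants, we may also assume that $a,b,c$ vanish at $\zeta_0$ and are bounded by $2\varrho$ on $\Omega_0$. For $\sigma\in\{0,1\}^3$ put $u_\sigma=L\varrho t+\sigma_1a+\sigma_2b+\sigma_3c$. Polarization gives
$$
[a,b,c]=\sum_\sigma(-1)^{3-|\sigma|}\,\tfrac16[u_\sigma,u_\sigma,u_\sigma].
$$
Use the eight blocks $M_\pm(u_\sigma)$ with these signs. For each of them
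$$
H=L\varrho\Big(-\frac{dM_\pm}{du}(0)+O(1/L)+O(L\varrho)\Big),\qquad H'=O(L\varrho).
$$
They are positive once the constant $L$ is large and $\varrho$ is small.
\end{proof}

\section{Observables with prescribed expectation values}

We now make the remaining choices. Let $\epsilon$ be the reciprocal of a large integer. Choose a polynomial $g$ as in Section 4, with $|h|_1<\epsilon$. Since $|\log V|_1\le C$, we have $|V^{-\epsilon}-1|_1\le C\epsilon$. Put $\ell=1-L\epsilon t$, where $L$ is a large constant, independent of $\epsilon$, to be fixed in Section 7.

By Lemma \ref{Lalg}, the functions $t$, $h$, $V^{\pm\epsilon}$, $1/\ell$ and all $\phi(\psi)$ generate, together with $\zeta$, an algebraic function field. Its compact Riemann surface contains a neighbourhood of $\overline\Omega_3$. Remove a finite symmetric set outside $\overline\Omega_3$, which contains the poles of the listed functions other than $\zeta$, and all zeros of $t$ other than $\zeta_0$. Let $\cO_1$ be the ring of real regular functions on what remains. Apply Lemma \ref{Loka} to $\cO_1$ and $\Omega_1\Subset\Omega_2$, to get generators $\xi_1,\dots,\xi_k$ with $\sum|\xi_j|_1<\epsilon$. Finally put
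$$
\Pi=\prod_j(1-\xi_j^2),\qquad \cO=\cO_1[1/\Pi].
$$
Section 5 applies to $\cO$.

Take rational Haar unitaries $u_1,\dots,u_k$, free from each other and from $B$. Let $\mathcal A$ be the $*$-algebra of rational operators in the semicirculars used for $B$ and the $u_j$. For $\zeta$ near $\zeta_0$ define
\begin{equation}\label{D}
\begin{gathered}
D_0=x\big(\omega f(B)^{-1}-1\big),\qquad D_j=\frac{(1-\xi_ju_j)(1-\xi_ju_j^*)}{1-\xi_j^2},\\
D=1+\sum_{j=0}^k(D_j-1),\qquad \phi(A)=\tau(AD^{-1}).
\end{gathered}
\end{equation}
The operators $D_j^{-1}-1$ have trace zero, and for $j\ge1$ they are small. Hence $D^{-1}$ equals $1$ plus the convergent sum of all products of these operators in which neighbouring indices differ. By freeness, $\phi$ is multiplicative on alternating products of traceless elements from the algebras of $B,u_1,\dots,u_k$. It is the conditionally free product of \cite{BLS}. Moreover $\phi(\psi(B))$ is the function $\phi(\psi)$ of (\ref{defs}), and $\phi(u_j^l)=\xi_j^{|l|}$.

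Let $\mathcal P$ be the unital algebra generated by $B$ and the $u_j$, without their adjoints. It is spanned by $1$ and the alternating products of traceless polynomials in $B$ and positive powers of the $u_j$. Therefore
\begin{equation}\label{mult}
\phi(Au_jA')=\xi_j\,\phi(A)\phi(A')
\end{equation}
for $A,A'$ in $\mathcal P$, and by continuity in its norm closure.

We cannot take square roots of operators, so positivity has to be certified by sums of hermitian squares. For $A\in\mathcal A$ put
$$
\|A\|_+=\inf\{r>0:\ r^2-A^*A\text{ is a sum of hermitian squares in }\mathcal A\}.
$$
This is a $C^*$-seminorm on the $*$-subalgebra where it is finite \cite{Ci}, and it dominates the operator norm. We need four elementary facts.
\begin{enumerate}
\item Unitaries have $\|u\|_+=1$.
\item For a real polynomial $\psi$, $\|\psi(B)\|_+\le\sup_{[0,1]}|\psi|$. Indeed, a polynomial positive on $[0,1]$ is $\sigma_0+v\sigma_1+(1-v)\sigma_2$ with the $\sigma_i$ sums of squares.
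\item If $A=A^*$ and $\|A\|_+<r$, then $r\pm A$ is a sum of squares, since $2r(r\pm A)=(r\pm A)^2+r^2-A^2$.
\item If $\|A\|_+<r<1$, then $\|(1-A)^{-1}\|_+\le(1-r)^{-1}$, since
$$
(1-A)^*(1-A)-(1-r)^2=\tfrac1r(r-A)^*(r-A)+\big(\tfrac1r-1\big)(r^2-A^*A).
$$
\end{enumerate}

\begin{lemma}\label{Lread}
Let $\epsilon$ be small, and let $\mathcal L\subset\cO$ be a finite dimensional subspace containing $1$. There is a linear map $R$ from $\mathcal L$ to the self-adjoint elements of $\mathcal A$ with
$$
R1=1,\qquad \phi(Re)=e,\qquad \|Re\|_+\le C_0|e|_0 .
$$
\end{lemma}

\begin{proof}
We claim that for each $e\in\cO$ and $\delta>0$ there are a real polynomial $\psi$ and $A\in\mathcal A$ with
\begin{equation}\label{good}
e=\phi(\psi(B)+A),\qquad \sup_{[0,1]}|\psi-\hat e|<\delta,\qquad\|A\|_+<\delta .
\end{equation}
Let first $e\in\cO_1$. By Lemma \ref{Lcont}(ii) we can choose $\psi$ close to $\hat e$ so that $e-\phi(\psi)\in\cO_1$ is as small as we like on $\Omega_2$. By Lemma \ref{Loka} it equals $\sum p_\alpha\xi^\alpha$ with $\sum|p_\alpha|<\delta$. Take $A=\sum p_\alpha u_1^{\alpha_1}\cdots u_k^{\alpha_k}\in\mathcal P$. In particular $\xi_j=\phi(A_j)$ for some $A_j\in\mathcal P$ with $\|A_j\|_+\le C_0\epsilon<1$.

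Next let $e=\phi(A_0)/\Pi^p$ with $A_0\in\mathcal P$ and $\phi(A_0)\in\cO_1$. By (\ref{mult}), the operator $A_e=A_0\prod_j(1-u_jA_j)^{-p}$ has $\phi(A_e)=e$, and $\|A_e\|_+$ is finite. The functions $e_l=e\prod_j(1-\xi_j^{2l})^p$ lie in $\cO_1$ and tend to $e$ uniformly on $\Omega_0$. By (\ref{mult}) again,
$$
e-e_l=\phi\Big(A_e\Big[1-\prod_j\big(1-(u_jA_j)^l\big)^p\Big]\Big),
$$
and the operator on the right tends to zero in $\|\cdot\|_+$. Applying the first case to $e_l$, with $l$ large, proves (\ref{good}).

For real $\zeta$ the operator $D$ is self-adjoint, so we may replace $A$ by $(A+A^*)/2$. Define $R1=1$, and define $R$ by (\ref{good}) on the other elements of a basis of $\mathcal L$. For $\delta$ small enough, $\|Re\|_+\le\sup|\hat e|+|e|_0$ on all of $\mathcal L$.
\end{proof}

\section{Solution of the Schwinger--Dyson equations}

Put
$$
z=\frac{(1+x)(m+x)}x=\frac{x\omega}t,\qquad G=tD^{-1}.
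$$
Large positive $z$ corresponds to real $\zeta$ slightly greater than $\zeta_0$. By (\ref{defs}) and (\ref{D}),
\begin{equation}\label{want}
G^{-1}=zf(B)^{-1}-\frac n{1-t}-\kappa t-\Sigma,\qquad \Sigma=e_0+\sum_{j=1}^k(u_j+u_j^*)e_j,
\end{equation}
where
$$
e_j=\frac{\xi_j}{t(1-\xi_j^2)},\qquad e_0=h-2\sum_j\xi_je_j
$$
belong to $\cO$. Without $\Sigma$, this is the Schwinger--Dyson equation of (\ref{model}) with $g$ in place of $g_*$. We shall add terms to the model which produce exactly $\Sigma$.

\subsection*{Cancelling the antisymmetric part}

Consider
$$
\beta_0=t\wedge e_0+\sum_j2t\xi_j\wedge e_j .
$$
Modulo $d\cO$, its one-form is
$$
-e_0\,dt-2\sum_je_j\,d(t\xi_j)=-h\,dt+d\log\Pi\equiv d\log(\Pi/V).
$$
Take the following $1\times1$ blocks: $1/\epsilon$ copies of $\ell V^{-\epsilon}$, one copy of $\ell\Pi$, and $1/\epsilon+1$ copies of $-1/\ell$. Each has $H=L\epsilon\,(1+O(1/L)+O(L\epsilon))$. We fix $L$ so large that they are positive for all small $\epsilon$. Their total weight is at most $C\epsilon$.

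For a $1\times1$ block the one-form of $W(M)$ is $-d\log M$, and the product of our blocks is $\pm\Pi/V$. Hence $\beta=\beta_0+\sum W(M)$ has an exact one-form. Write $W(M)=(M-J)\wedge(M^{-1}-J^{-1})$, and collect equal blocks into a single term. Lemma \ref{Lbr} then gives
$$
\cN(\beta)\le C\epsilon^{2/3}+C\sum_j|\xi_j|_1^{4/3}\le C\epsilon^{2/3}.
$$
By Lemma \ref{Lblock}, we can cancel $\beta$ by further positive blocks. Let $M=J-tH$ be the direct sum of all the blocks. It has weight at most $C\epsilon^{2/3}$, and
\begin{equation}\label{zero}
\beta_0+W(M)=0 .
\end{equation}

Apply Lemma \ref{Lread} to the span of $1$, the $\xi_j$, the entries of $H$ and $H'$, and the functions $(e_j-e_j(\zeta_0))/t$ for $0\le j\le k$. Put $\Psi_{ij}=RH_{ij}$. The matrix $\Psi$ is a sum of hermitian squares over $\mathcal A$. To see this in one summand of $M$, use (\ref{pos}), fact 3 with $r=\gamma$ divided by the size of the summand, and
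$$
\begin{pmatrix}r&A\\A&r\end{pmatrix}=\frac{r+A}2\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac{r-A}2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

\subsection*{The symmetric part}

List the terms of $\Sigma-\Tr(\Psi M^{-1})$ as $\sum_iA_ib_i$. Here the $A_i$ are $1$, the $u_j+u_j^*$ and the entries of $-\Psi$, and $b_i\in\cO$. Write $b_i=b_i(\zeta_0)+tb_i'$, and put $Q_0=\sum A_ib_i(\zeta_0)$. Equation (\ref{zero}) says that $\sum t\phi(A_i)\wedge tb_i'=0$. Multiplication by $t$ identifies $\cO$ with $\cO/\R$, so the tensor $\sum\phi(A_i)\otimes b_i'$ is symmetric. Hence so is
$$
K=\sum_i\big(A_i\otimes Rb_i'+Rb_i'\otimes A_i-R\phi(A_i)\otimes Rb_i'\big).
$$
When $\phi$ is applied to the second factor, the last two terms cancel by the same symmetry. Thus
\begin{equation}\label{K}
\Sigma=Q_0+t\,(1\otimes\phi)K+\Tr(\Psi M^{-1}).
\end{equation}

By Lemma \ref{Lread} and the bound on the weight, the products of the $\|\cdot\|_+$ norms of the two factors, summed over the terms of $K$, total at most $C\epsilon^{2/3}$. The constant depends neither on $g$ nor on the curve. We now fix $\epsilon$ so small that $C\epsilon^{2/3}<\kappa$. By fact 3 and the identity
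$$
(1+A)\otimes(1+A')+(1-A)\otimes(1-A')=2(1\otimes1+A\otimes A'),
$$
there are finitely many $a_l,a_l'\in\mathcal A$ with
$$
\kappa\,1\otimes1+K=\sum_l\big(a_l^*a_l\otimes a_l'^*a_l'+a_l'^*a_l'\otimes a_l^*a_l\big).
$$

\subsection*{The radial matrix}

Enlarge $M$, $J$ and $\Psi$ by the direct summands $(1-t)1_n$, $1_n$ and $1_n$ respectively. Write $\Psi_{ij}=\sum_ly_{li}^*y_{lj}$ with $y_{lj}\in\mathcal A$. Take new circular elements $c_l,c_l'$, free from each other and from $\mathcal A$, and define
$$
S=\sum_l\big(a_l^*c_la_l'+a_l'^*c_l^*a_l\big),\qquad Y_j=\sum_lc_l'\,y_{lj},
$$
\begin{equation}\label{P}
P=g(B)\big(Q_0+S+Y^*J^{-1}Y\big)g(B).
\end{equation}
The operator $P$ is rational and self-adjoint. We show that its law is $\pi_m$.

Let $E$ be the expectation onto the von Neumann algebra generated by $\mathcal A$. Then
$$
E(SGS)=\kappa t+t(1\otimes\phi)K,\qquad E(YGY^*)=t\phi(\Psi)=J-M,
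$$
and $E(Y^*M^{-1}Y)=\Tr(\Psi M^{-1})$, which now includes the term $n/(1-t)$. Mixed covariances of $S$ and $Y$ vanish. So (\ref{want}) and (\ref{K}) say precisely that $\diag(G,M^{-1})$ solves (\ref{SD}) for
$$
\mathbf b=\begin{pmatrix}zf(B)^{-1}-Q_0&0\\0&J\end{pmatrix},\qquad \mathbf X=\begin{pmatrix}S&Y^*\\Y&0\end{pmatrix}.
$$

It is the correct solution for large $z$. Indeed, multiply $\mathbf b$ and $\mathbf X$ on both sides by $\diag(z^{-1/2},1)$. Then $\mathbf b$ has an invertible limit, and $\eta$ has norm $O(1/z)$. Our solution becomes $\diag(zG,M^{-1})$, which stays bounded, as does $E(\mathbf b-\mathbf X)^{-1}$. Two bounded solutions coincide, because $\mathbf G-\mathbf G'=\mathbf G\,\eta(\mathbf G-\mathbf G')\,\mathbf G'$.

By the Schur complement formula, $G=g(B)\,E\big((z-P)^{-1}\big)\,g(B)$. Taking the trace,
$$
\tau\big((z-P)^{-1}\big)=t\,\phi\big(f(B)^{-1}\big)=\frac tx\int\frac{d\nu}{\omega-f}=\frac{t(1+x)}{x\omega}=\frac x{m+x}.
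$$
Together with $z=(1+x)(m+x)/x$, this is equation (\ref{curve}). Hence $P$ has law $\pi_m$. With the reduction to three matrices in Section 2, the theorem is proved. \qed

\section{Summary and discussion}

We have determined when the radial law $\pi_m$ is the law of a bounded self-adjoint rational function of Gaussian matrices at large $N$:
\begin{center}
\begin{tabular}{ll}
$0<m<1$ & never, because of the atom;\\
$m>1$ irrational & never, because of the residue;\\
$m\ge1$ rational & always, with three matrices.
\end{tabular}
\end{center}
The density of \cite{MR} thus extends to every odd number $d\ge3$ of matrices. The integrality of atoms \cite{SS} has no counterpart on the second sheet, where every negative rational number occurs as the residue $1-m$.

The construction gives no useful bound on the size of (\ref{P}), and it would be interesting to find a short formula for $m=3/2$. Inverses entered through $B$, the Haar unitaries and Lemma \ref{Lread}. We have not decided whether a self-adjoint polynomial can have law $\pi_m$ for a non-integer $m$.

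\end{document}
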